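# Strategyproof Committee Rules under the 'Worst' Set Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that select $k$ out of $m$ alternatives from the rankings of $n\ge 2$ agents, each of whom judges a committee by its worst member. Serial dictatorship is Pareto optimal and strategyproof for such agents, and we ask whether a dictator can be avoided. We show that every Pareto optimal and strategyproof rule is dictatorial if $k\le m-2$. If $k\le m/2$ and $m\ge 3$, it is enough to assume that the rule is strategyproof and onto. Some restriction on $k$ is necessary: for each $n$ and all sufficiently large $m$, an anonymous, onto and strategyproof rule exists whenever $m-k\le m^{1/(5n^2)}$. Conversely, such a rule requires $m-k\le 3k^{2/3}$, and $m-k<\sqrt{8k}$ if $n$ is even.

## 1 Introduction

Pareto optimality and strategyproofness are two basic requirements on a voting rule. In single-winner voting with at least three alternatives, they force a dictator. In fact Pareto optimality is not needed for this conclusion: it suffices that every alternative can win (Gibbard, 1973; Satterthwaite, 1975).

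In *multiwinner voting*, both requirements depend on how a ranking of alternatives is extended to committees. Aziz, Lang and Monnot (2018) study five set extensions. Among them, the *'worst'* extension $\mathcal W$ compares committees by their least preferred members. It describes a pessimist, such as an agent who expects someone else to make the final choice from a shortlist. It is the only one of the five for which they can test Pareto optimality in polynomial time on all profiles. It also needs its own version of serial dictatorship, in which the agents take turns to delete alternatives.

Aziz et al. observe that serial dictatorship gives too much power to the first agent. This raises a question about their deletion algorithm: *if agents only care about the worst member of the committee, is a dictator still necessary?* The impossibility theorems that we know of do not answer it, since they allow manipulations that leave the worst member unchanged or make it worse. A pessimist is indifferent between many committees, and a rule might exploit these indifferences. We show that this is sometimes possible, and that the answer depends on the number $q=m-k$ of rejected alternatives.

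**Contributions.** Table 1 lists the main results. They concern strict preferences and strategyproofness with respect to $\mathcal W$.

We first settle the question for Pareto optimal rules: a dictator can be avoided if and only if $q=1$. We then prove a Gibbard–Satterthwaite theorem for pessimists. If $m\ge3$ and at most half of the alternatives are elected, then every onto and strategyproof rule is dictatorial.

In contrast to single-winner voting, Pareto optimality cannot always be weakened in this way. For fixed $n$ and large $m$, we construct anonymous, onto and strategyproof rules for all $q$ up to a fixed power of $m$. We also show that anonymity becomes impossible at a larger power of $m$, which is still sublinear.

| Required besides $\mathcal W$-strategyproofness | Impossible if | Possible if |
|---|---|---|
| Pareto optimal, non-dictatorial | $q\ge2$ (Th. 1) | $q=1$ (Remark 1) |
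| Onto, non-dictatorial | $k\le m/2$ and $m\ge3$ (Th. 2) | as in the other rows, or $(m,k)=(7,5)$ (Example 1) |
| Onto, anonymous | $q>3k^{2/3}$, or $n$ even and $q\ge\sqrt{8k}$ (Th. 4) | $q\le m^{1/(5n^2)}$ and $m\ge m_0(n)$ (Th. 3) |

*Table 1: Existence of rules for $n\ge 2$ agents that elect $k$ alternatives and reject $q=m-k$.*

## 2 Related Work

A first line of work extends the Gibbard–Satterthwaite theorem to *sets of variable size*. The theorem of Duggan and Schwartz (2000), in the form given by Taylor (2002), excludes manipulation by both optimists and pessimists. It also assumes that every singleton is a possible outcome, so it does not apply to a fixed size $k\ge2$. Campbell and Kelly (2002) consider leximin agents, who break the ties that $\mathcal W$ leaves.

A second line concerns *committees of fixed size*. Özyurt and Sanver (2008) and Reffgen (2011) obtain dictatorship for broad classes of set extensions, through the linked domains of Aswal, Chatterji and Sen (2003). That approach uses preferences with a definite first and second committee. Under $\mathcal W$, there are $k$ committees tied for second place.

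The closest work is that of Ianovski and Wilson (2019). They treat $k=2$, assume that neither optimists nor pessimists can manipulate, and leave larger committees open. They also analyse rules that are not onto, which we do not. For onto rules and $k\le m/2$, Theorem 2 covers every committee size and dispenses with the optimists.

The responsive and upward lexicographic versions of strategyproofness both imply ours, by the implications between extensions in Aziz et al. (2018). Our impossibility results therefore hold for those versions too.

Several of our tools are borrowed. The menus in Section 4 are the option sets of Barberà and Peleg (1990). The reduction to two agents is a standard argument with decisive coalitions and a Condorcet cycle (see Kirman and Sondermann, 1972). The random construction in Section 7 was suggested by the tournaments of Erdős (1963), in which every small set has a common dominator. It also draws on set reconciliation (Minsky, Trachtenberg and Zippel, 2003), where a short hash identifies a set that is close to a known one.

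## 3 Setup

Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ agents and $A$ a set of $m$ alternatives. Fix $1\le k\le m-1$ and put $q=m-k$. We write $S_t(A)$ for the family of $t$-subsets of $A$, and call the members of $S_k(A)$ *committees*. We abbreviate $R\cup\{x\}$ to $R+x$ and $R\setminus\{x\}$ to $R-x$.

A *ballot* $\sigma$ is a strict ranking of $A$. A *prefix* of $\sigma$ is the set of its first $t$ alternatives for some $t$, and a *suffix* is the complement of a prefix. The prefix of size $k$ is $\mathrm{top}(\sigma)$, and the alternative in position $k+1$ is $\mathrm{next}(\sigma)$.

Under $\mathcal W$, an agent weakly prefers $W$ to $W'$ if she weakly prefers the worst member of $W$ to the worst member of $W'$. Equivalently, every prefix of her ballot that contains $W'$ contains $W$. Her unique best committee is the top of her ballot.

A *rule* $f$ maps each profile $P=(P_1,\dots,P_n)$ of ballots to a committee. The rule is

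- *strategyproof* if, for all $P$, $i$ and $\sigma$, every prefix of $P_i$ that contains $f(\sigma,P_{-i})$ contains $f(P)$;
- *$\mathcal W$-efficient*, or Pareto optimal, if no committee is weakly preferred to $f(P)$ by all agents and strictly preferred by one;
- *onto* if every committee is chosen at some profile;
- *anonymous* if permuting the ballots never changes the outcome;
- *dictatorial* if there is an agent $i$ with $f(P)=\mathrm{top}(P_i)$ for all $P$.

A $\mathcal W$-efficient rule chooses $W$ when all ballots have top $W$, so it is onto. An anonymous rule is not dictatorial.

## 4 Coalitions, Menus and Duels

Throughout this section, $f$ is onto and strategyproof.

### Coalitions

**Lemma 1.**

*(i) If $f(P)=W$ and some agents switch to ballots with top $W$, the outcome remains $W$. In particular, $f$ chooses $W$ whenever all ballots have top $W$.*

*(ii) Suppose that all members of a group have the ballot $\sigma$ in $P$, and that they obtain $W'$ by jointly changing their ballots. Then every prefix of $\sigma$ that contains $W'$ contains $f(P)$.*

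*Proof.* For (i), switch the agents one at a time. Each of them can obtain the prefix $W$ of her new ballot by reporting her old one. The last claim follows because $f$ is onto. For (ii), restore the ballots to $\sigma$ one at a time. By strategyproofness, the outcome never leaves the given prefix. ∎

In the next lemma, indices are taken modulo 3.

**Lemma 2.** *Partition $N$ into groups $C_1,C_2,C_3$, which may be empty. Let $R\in S_{k-1}(A)$, let $a_1,a_2,a_3\notin R$ be distinct, and let $\sigma_i$ satisfy $\mathrm{top}(\sigma_i)=R+a_i$ and $\mathrm{next}(\sigma_i)=a_{i+1}$. Then for some $i$, the outcome is not $R+a_{i+1}$ when $C_{i+2}$ reports $\sigma_{i+2}$ and everyone else reports $\sigma_{i+1}$.*

*Proof.* Suppose otherwise, and let $W$ be the outcome when each $C_i$ reports $\sigma_i$. By switching to $\sigma_{i+1}$, group $C_i$ obtains $R+a_{i+1}$. Lemma 1(ii) gives $W\subseteq R+a_i+a_{i+1}$ for all three $i$. Hence $W\subseteq R$, which is too small. ∎

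For $C\subseteq N$, let $f_C(\sigma,\tau)$ be the outcome when $C$ reports $\sigma$ and $N\setminus C$ reports $\tau$. By Lemma 1, $f_C$ is an onto and strategyproof rule for two agents. If $f$ is $\mathcal W$-efficient and $\emptyset\ne C\ne N$, then $f_C$ is $\mathcal W$-efficient.

**Lemma 3.** *Let $q\ge2$. If $f_C$ is dictatorial whenever $\emptyset\neq C\neq N$, then $f$ is dictatorial.*

*Proof.* Call $C$ *decisive* if $f_C(\sigma,\tau)=\mathrm{top}(\sigma)$ for all $\sigma,\tau$. The set $N$ is decisive, and for every $C$ exactly one of $C$ and $N\setminus C$ is decisive. Let $C$ be a minimal decisive set.

If $|C|\ge2$, split $C$ into nonempty sets $C_1,C_2$ and put $C_3=N\setminus C$. The complements of all three sets are decisive, contrary to Lemma 2. So $C=\{i\}$ for some $i$.

Given any profile $P$, let all other agents switch to a common ballot with top $f(P)$. The outcome does not change, and therefore $f(P)=\mathrm{top}(P_i)$. ∎

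### Menus

For the rest of the section, let $n=2$. All statements also hold with the agents exchanged. Define the *menus*
$$M_2(\sigma)=\{f(\sigma,\tau):\tau\text{ a ballot}\},\qquad M_1(\tau)=\{f(\sigma,\tau):\sigma\text{ a ballot}\},$$
and the *kernels*
$$K_1(\sigma)=\bigcap_{W\in M_2(\sigma)}W,\qquad K_2(\tau)=\bigcap_{W\in M_1(\tau)}W.$$
Thus $K_i(\sigma)$ consists of the alternatives whose election agent $i$ guarantees by reporting $\sigma$. Lemma 1 gives $\mathrm{top}(\sigma)\in M_2(\sigma)$, so $K_1(\sigma)\subseteq\mathrm{top}(\sigma)$. If $\mathrm{top}(\tau)\in M_2(\sigma)$, then $f(\sigma,\tau)=\mathrm{top}(\tau)$.

**Lemma 4.** *Let $W\in M_2(\sigma)$.*

*(i) If $B\supseteq W$, then the best $k$ members of $B$ according to $\sigma$ form a committee in $M_2(\sigma)$.*

*(ii) Let $w$ be the worst member of $W$ according to $\sigma$, and suppose that $\sigma$ ranks some $u\notin W$ above $w$. Then $w\in K_2(\tau)$ whenever $\mathrm{top}(\tau)=W$ and $\mathrm{next}(\tau)=u$.*

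*Proof.* (i) Let $\tau$ rank $B$ first, in the order given by $\sigma$, and let $W^*=\mathrm{top}(\tau)$. Agent 2 can obtain $W$, so $f(\sigma,\tau)\subseteq B$. Agent 1 can obtain $W^*$, so $f(\sigma,\tau)$ lies in the shortest prefix of $\sigma$ that contains $W^*$. This prefix meets $B$ exactly in $W^*$. Hence $f(\sigma,\tau)=W^*$.

(ii) We have $f(\sigma,\tau)=W$. Suppose that $w\notin K_2(\tau)$. Part (i), with the agents exchanged and $B=A-w$, gives $W-w+u\in M_1(\tau)$. Agent 1 strictly prefers this committee to $W$, a contradiction. ∎

### Duels

Let $R\in S_{k-1}(A)$ and let $x,y\notin R$ be distinct. A *duel* of type $(R,x,y)$ is a profile $(\sigma,\tau)$ with
$$\mathrm{top}(\sigma)=R+x,\quad \mathrm{next}(\sigma)=y,\qquad \mathrm{top}(\tau)=R+y,\quad \mathrm{next}(\tau)=x.$$
An agent *wins* the duel if her top is chosen. If neither wins, the duel is *tied*. An agent *owns* $R$ if she wins all duels of type $(R,x,y)$, for all $x$ and $y$. Let $\kappa_i$ be the average of $|K_i(\sigma)|$ over all ballots $\sigma$.

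**Lemma 5.**

*(i) In a duel $(\sigma,\tau)$ of type $(R,x,y)$, agent 2 wins if and only if $x\notin K_1(\sigma)$. Agent 1 wins if and only if $y\notin K_2(\tau)$.*

*(ii) We have $\kappa_1+\kappa_2\ge k$, with equality if and only if no duel is tied.*

*(iii) If no duel is tied, then the winner of a duel depends only on its type, and $K_i(\sigma)$ depends only on $\mathrm{top}(\sigma)$ and $\mathrm{next}(\sigma)$.*

*(iv) An agent who owns every $(k-1)$-set is a dictator.*

*(v) If $q\ge2$ and $K_1(\sigma)=\mathrm{top}(\sigma)$ for some $\sigma$, then agent 1 is a dictator.*

*Proof.* (i) If $x\notin K_1(\sigma)$, then Lemma 4(i) with $B=A-x$ gives $R+y\in M_2(\sigma)$, so agent 2 wins. The converse is immediate, and the second claim is symmetric.

(ii) In a uniformly random duel, $\sigma$ is uniform and $x$ is uniform in $\mathrm{top}(\sigma)$. So the event $x\in K_1(\sigma)$ has probability $\kappa_1/k$. Likewise, $y\in K_2(\tau)$ has probability $\kappa_2/k$. By (i), at least one of these events occurs, and both occur exactly when the duel is tied.

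(iii) By (i), changing $\tau$ within a type does not affect whether agent 2 wins. Changing $\sigma$ does not affect whether agent 1 wins. Without ties, neither change affects the winner. The claim about kernels now follows from (i).

(iv) By (i), her kernel always equals her top.

(v) Call a committee *forced* if it equals $K_1(\sigma)$ for some $\sigma$. Let $Z$ be forced. Then $Z\in M_1(\tau)$, and hence $K_2(\tau)\subseteq Z$, for all $\tau$.

Let $Z'$ differ from $Z$ in one member. Choose $y\notin Z\cup Z'$ and a ballot $\sigma'$ with top $Z'$ and next alternative $y$. Since $y$ lies in no kernel of agent 2, agent 1 wins every duel in which she reports $\sigma'$. By (i), $K_1(\sigma')=Z'$.

Repeating this step shows that every committee is forced. So every committee lies in every menu $M_1(\tau)$, and agent 1 always receives her top. ∎

## 5 Pareto Optimal Rules

**Theorem 1.** *Let $k\le m-2$. A rule is strategyproof and $\mathcal W$-efficient if and only if it is dictatorial.*

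*Proof.* A dictatorial rule is strategyproof, and it is $\mathcal W$-efficient because the dictator's best committee is unique. For the converse, Lemma 3 lets us assume $n=2$.

We use two consequences of efficiency. First, if $Q$ is a prefix of both ballots and $|Q|<k$, then the outcome contains $Q$. Otherwise, take agent 1's worst member of the outcome, which lies outside $Q$, and replace it by a missing member of $Q$. This is a Pareto improvement.

Second, no duel is tied. In a tied duel of type $(R,x,y)$, the outcome contains both $x$ and $y$ by Lemma 5(i). It is then Pareto dominated by $R+x$.

*Every $(k-1)$-set $R$ has an owner.* Take three alternatives outside $R$. Consider the ballots that list $R$ in a fixed order, then these three in any order, and then the rest in a fixed order. At a profile of such ballots the outcome contains $R$. Its remaining member is one of the three, because each agent can obtain the other's top. This defines an onto and strategyproof single-winner rule on three alternatives.

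By the Gibbard–Satterthwaite theorem, such a rule always selects the first choice of one fixed agent. By Lemma 5(iii), this agent wins all duels of type $(R,x,y)$ with $x,y$ in the triple. Two triples that share a pair therefore have the same such agent. Hence all triples do, and that agent owns $R$.

*All owners are the same.* This is trivial for $k=1$. For $k\ge2$, suppose it fails. Then there are $Q\in S_{k-2}(A)$ and $u,y\notin Q$ such that agent 1 owns $Q+u$ and agent 2 owns $Q+y$. As $m\ge k+2$, there are two further alternatives $x,v\notin Q$. Consider the profiles
$$\begin{array}{lll}
1: Q,u,x,v,y,\dots &\qquad& 1: Q,u,v,x,y,\dots\\
2: Q,y,v,x,u,\dots && 2: Q,y,x,v,u,\dots
\end{array}$$
By ownership and Lemma 5(i), each agent's $k$th alternative lies in her kernel. So the outcome at both profiles is $Q+x+v$.

At the first profile, agent 1's worst member of the outcome is $v$, and she ranks $u$ above $v$. By Lemma 4(ii), $v\in K_2(\tau)$ for a ballot $\tau$ with top $Q+x+v$. By Lemma 5(i), agent 1 does not own $Q+x$. At the second profile, agent 2's worst member is $v$, and she ranks $y$ above $v$. So agent 2 does not own $Q+x$ either, a contradiction.

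Lemma 5(iv) completes the proof. ∎

**Remark 1.** The condition $k\le m-2$ is necessary. For $k=m-1$, reject the alternative that is ranked last most often, breaking ties in a fixed order. An agent only cares whether her last alternative is rejected, so this anonymous rule is strategyproof. It is $\mathcal W$-efficient because some agent receives her unique best committee.

## 6 Onto Rules

For committees that contain at most half of the alternatives, a counting argument can take the place of Pareto optimality.

**Theorem 2.** *Let $m\ge3$ and $k\le m/2$. Every onto and strategyproof rule is dictatorial.*

*Proof.* The assumptions give $q\ge2$, so by Lemma 3 we may take $n=2$. Suppose that $f$ is not dictatorial. By Lemma 5(v), every kernel has at most $k-1$ members.

*Step 1: ballots with disjoint tops.* Such pairs $(\sigma,\tau)$ exist because $m\ge2k$. Their kernels are disjoint subsets of $f(\sigma,\tau)$, so $|K_1(\sigma)|+|K_2(\tau)|\le k$. Averaging over all these pairs gives $\kappa_1+\kappa_2\le k$. By Lemma 5(ii), equality holds throughout. Thus no duel is tied, and
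$$f(\sigma,\tau)=K_1(\sigma)\cup K_2(\tau)\quad\text{whenever }\mathrm{top}(\sigma)\cap\mathrm{top}(\tau)=\emptyset. \tag{1}$$
In particular, every kernel is nonempty. By Lemma 5(iii), we may write $K_i(Z,x)$ for the kernel of a ballot with top $Z$ and next alternative $x$.

*Step 2: a kernel depends only on the top.* Fix $Z$ and a ballot $\tau$ whose top is disjoint from $Z$. Put $Y=K_2(\tau)$. Both $Y$ and $A\setminus(Z\cup Y)$ are nonempty. So it suffices to show that $K_1(Z,w)=K_1(Z,x)$ for all $w\in Y$ and $x\notin Z\cup Y$.

Let $\sigma$ list $Z$, then $x$, then $w$, and then the rest. By (1), $K_1(Z,x)\cup Y\in M_2(\sigma)$. Let $u\in Z\setminus K_1(Z,x)$. Lemma 4(i) with $B=(Z-u)\cup Y$ gives $Z-u+w\in M_2(\sigma)$. Lemma 4(ii) then gives $w\in K_2(Z-u+w,u)$. Duels of type $(Z-u,u,w)$ are not tied, so $u\notin K_1(Z,w)$.

Hence $K_1(Z,w)\subseteq K_1(Z,x)$. By (1), both sets have size $k-|Y|$, so they are equal. The same argument applies to agent 2, and from now on we write $K_i(Z)$.

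*Step 3: every $(k-1)$-set $R$ has an owner.* By Lemma 5(i), the winner of a duel of type $(R,x,y)$ is determined by whether $x\in K_1(R+x)$. So it does not depend on $y$. By symmetry, it does not depend on $x$. There are at least three alternatives outside $R$, so any two ordered pairs of distinct such alternatives are connected by changing one entry at a time. Hence the winner depends only on $R$.

*Step 4: all owners are the same.* We may assume $k\ge2$. Let $Q\in S_{k-2}(A)$. Among the at least four sets $Q+x$ with $x\notin Q$, two have the same owner. Say agent 2 owns $Q+u$ and $Q+u'$. We show that she owns every other set $Q+x$.

Put $Z=Q+u+u'$. By Lemma 5(i), $K_1(Z)\subseteq Q$. Let $\sigma$ have top $Z$ and next alternative $x$. By (1), there is a set $Y$ disjoint from $Z$ with $K_1(Z)\cup Y\in M_2(\sigma)$. Lemma 4(i) with $B=(Q+x)\cup Y$ gives $Q+x+w\in M_2(\sigma)$ for some $w\in Y-x$.

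According to $\sigma$, the worst member of this committee is $w$, and $u$ is ranked above $w$. So $w\in K_2(Q+x+w)$ by Lemma 4(ii). Therefore agent 2 owns $Q+x$.

It follows that any two $(k-1)$-sets that differ in one member have the same owner. So one agent owns them all, and she is a dictator by Lemma 5(iv). This is a contradiction. ∎

### Weak preferences

Aziz et al. (2018) allow agents to report weak orders. The definition of $\mathcal W$ by worst members applies unchanged, and both theorems carry over as follows.

**Corollary 1.** *Let $f$ be a rule on weak orders that is strategyproof with respect to $\mathcal W$. Suppose that $f$ is $\mathcal W$-efficient and $k\le m-2$, or that $f$ is onto, $m\ge3$ and $k\le m/2$. Then there is an agent who always receives one of her best committees under $\mathcal W$.*

*Proof.* The proof of Lemma 1(i) remains valid when the old preferences are weak and the new ones are strict. So the restriction of $f$ to strict profiles is onto, and it has a dictator $i$ by Theorem 1 or 2. At any profile with outcome $W$, let the other agents switch to strict ballots with top $W$. The outcome is still $W$, and $i$ can now obtain any committee by a strict report. Hence $W$ is one of her best committees. ∎

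Aziz et al. (2018, Section 5) define strategyproofness through the responsive extension. This asks that the members of the truthful outcome can be matched to those of any outcome reachable by a misreport, so that each is weakly preferred to its partner.

**Corollary 2.** *For $2\le k\le m-2$, no rule on weak orders is both $\mathcal W$-efficient and strategyproof with respect to the responsive extension.*

*Proof.* Such a rule is strategyproof with respect to $\mathcal W$, so it has a dictator $i$ on strict profiles. Let $i$ have the preferences $\{a\},A-a$, and let all other agents have strict ballots with $a$ last. Agent $i$ can get $a$ elected by a strict report, so the truthful outcome contains $a$. As $k\ge2$, she is indifferent between all committees under $\mathcal W$. Replacing $a$ by a rejected alternative is therefore a Pareto improvement. ∎

Consequently, for weak orders, the strategyproofness of the deletion algorithm of Aziz et al. (2018, Section 8) has to be understood with respect to $\mathcal W$. That is the property their argument establishes.

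## 7 Anonymous Rules

We now turn to large committees. Here it is convenient to describe a rule by the $q$ alternatives that it rejects. Let $S_i$ be the set of the last $q$ alternatives of agent $i$. Strategyproofness says that if an agent can get a suffix of her true ballot rejected by some report, then it is rejected when she tells the truth.

We start with a small example, not yet anonymous, which shows that Theorem 2 does not extend to all $k\le m-2$.

**Example 1.** Let $A$ be the seven points of the Fano plane, and let $k=5$. Only agents 1 and 2 are consulted. Let $L_i$ be the line through the pair $S_i$, and let $e$ be the third point of $L_2$. Put $z=e$ if $e\in L_1$. Otherwise, let $z$ be agent 1's best point in $L_1\setminus S_2$. The rule rejects $L_1-z$.

If $S_1=S_2$, this pair is rejected, so the rule is onto. It never rejects $e$ or a point outside $L_1$, so it has no dictator. Agent 2 cannot manipulate, because only points of $L_1$ can be rejected and all of $S_2\cap L_1$ is rejected.

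Now consider agent 1. Her last alternative is rejected unless it is $e$. Indeed, if $e\notin L_1$, then $L_1\neq L_2$ and $L_1\setminus S_2$ has at least two points. She can get a pair rejected only if it avoids $e$ and the third point of its line lies outside $S_2$. When $S_1$ meets these two conditions, her truthful report gets it rejected. So the rule is strategyproof.

### Existence

In the general construction, an agent with last alternatives $S$ consents to the rejection of anything in a larger set $V(S)$. A *consent system* for $n$ agents assigns to each $S\in S_q(A)$ a set $V(S)\supseteq S$ such that:

- **(a)** $|V(S_1)\cap\dots\cap V(S_n)|\ge q$ for all $S_1,\dots,S_n\in S_q(A)$;
- **(b)** for all $S,S'\in S_q(A)$, if $|V(S)\cap(S'\setminus S)|>|S'\setminus S|/n$, then $V(S')\cap(S\setminus S')=\emptyset$.

> **Algorithm 1: Rejection by Consent**
>
> Input: a consent system $V$ and the sets $S_1,\dots,S_n$.
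>
> 1. $I\leftarrow V(S_1)\cap\dots\cap V(S_n)$.
> 2. $U\leftarrow I\cap(S_1\cup\dots\cup S_n)$.
> 3. Reject $U$, together with the first $q-|U|$ members of $I\setminus U$ in a fixed order of $A$.
> 4. Return the remaining $k$ alternatives.

**Lemma 6.** *Algorithm 1 defines an anonymous, onto and strategyproof rule.*

*Proof.* By (a), the algorithm is well defined provided that $|U|\le q$. Put $U_i=I\cap S_i$, and assume without loss of generality that $U_1$ is a largest of these sets.

Fix $j$ with $U_j\not\subseteq U_1$, and let $b=|U_1\setminus U_j|$. Then $|U_j\setminus U_1|\le b$. We have
$$\emptyset\ne U_j\setminus U_1\subseteq V(S_1)\cap(S_j\setminus S_1),\qquad U_1\setminus U_j\subseteq V(S_j)\cap(S_1\setminus S_j).$$
So (b), applied with $S=S_j$ and $S'=S_1$, yields
$$nb\le|S_1\setminus S_j|\le q-|U_1\cap U_j|=q-|U_1|+b.$$
Thus $|U_j\setminus U_1|\le (q-|U_1|)/(n-1)$. Summing over $j\neq1$ gives $|U|\le q$.

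The rule is clearly anonymous. If all $S_i$ equal $S$, then $U=S$, so the rule is onto.

Suppose that agent $i$ can get a suffix $D$ of her true ballot rejected by some report. Then $D\subseteq V(S_j)$ for all $j\ne i$. Also $|D|\le q$, so $D\subseteq S_i\subseteq V(S_i)$ for her true set $S_i$. Hence $D\subseteq U$ when she reports truthfully. ∎

**Theorem 3.** *For every $n\ge2$ there is an $m_0(n)$ such that an anonymous, onto and strategyproof rule for $n$ agents exists whenever $m\ge m_0(n)$ and $m-k\le m^{1/(5n^2)}$.*

*Proof.* We construct a consent system at random. The idea is to make $V(S)$ so sparse that a large overlap with $S'$ nearly identifies $S$. The set $V(S')$ can then avoid all candidates for $S$. Put
$$r=\lceil q\log_2m\rceil+3,\qquad L=nqr,\qquad \rho=\frac1{2q(qL)^n}.$$
Fix a labelling $\lambda:A\to\{1,\dots,L\}$ that uses each label at least $\lfloor m/L\rfloor$ times. Call the sets $\lambda(S)$ with $S\in S_q(A)$ *signatures*. There are at most $m^q$ of them. For each signature $\Lambda$, form a set $H_\Lambda\subseteq A$ by including each alternative with probability $\rho$. All these choices are independent.

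Say that $S'\in S_q(A)$ *exposes* $\Lambda$ if some $S\in S_q(A)$ with $\lambda(S)=\Lambda$ satisfies
$$|H_\Lambda\cap(S'\setminus S)|>|S'\setminus S|/n.$$
Let $X(S')$ be the union of the signatures exposed by $S'$, and define
$$V(S)=S\cup\{a\in H_{\lambda(S)}:\lambda(a)\notin X(S)\}.$$

Condition (b) always holds. Its hypothesis implies that $S'$ exposes $\lambda(S)$. So every member of $S$ has its label in $X(S')$, and belongs to $V(S')$ only if it belongs to $S'$. It remains to show that (a) holds with positive probability.

*Few signatures are exposed.* Fix $S'$. Suppose that it exposes $\Lambda$ through $S$, and let $t=|H_\Lambda\cap(S'\setminus S)|$. Then $t\ge1$ and $|S'\setminus S|<nt$. So $\Lambda$ arises from the list of the $q$ labels of $S'$ by overwriting at most $nt$ entries. At most $(qL)^{nt}$ signatures arise in this way. For each of them, $|H_\Lambda\cap S'|\ge t$ has probability at most $(q\rho)^t$. The expected number $\mu$ of signatures exposed by $S'$ therefore satisfies
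$$\mu\le\sum_{t\ge1}\big((qL)^nq\rho\big)^t=\sum_{t\ge1}2^{-t}=1.$$

Whether $S'$ exposes $\Lambda$ depends only on $H_\Lambda$, so these events are independent. The probability that at least $r$ of them occur is thus at most
$$\mu^r/r!\le 2^{1-r}\le 1/(4m^q).$$
By a union bound, with probability at least $3/4$ we have $|X(S')|<qr$ for all $S'$.

*Intersections are large.* Fix a label $\ell$ and signatures $\Lambda_1,\dots,\Lambda_n$, not necessarily distinct. The number of alternatives with label $\ell$ in $\bigcap_iH_{\Lambda_i}$ is binomial, with mean at least $\nu=\lfloor m/L\rfloor\rho^n$. For fixed $n$ we have $L=O(q^2\log m)$, and so
$$\frac\nu q=\Omega\!\left(\frac{m}{q^{3n^2+n+3}(\log m)^{n^2+1}}\right).$$
Since $(3n^2+n+3)/(5n^2)\le17/20$, we get $\nu\ge qm^{1/10}\ge 2q$ for large $m$.

By the Chernoff bound, the count is below $\nu/2$ with probability at most $e^{-\nu/8}$. There are at most $Lm^{nq}$ choices of $\ell,\Lambda_1,\dots,\Lambda_n$, and $Lm^{nq}e^{-\nu/8}\le1/4$ for large $m$. So with probability at least $3/4$, all these counts are at least $q$.

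Fix sets $H_\Lambda$ with both properties. Given $S_1,\dots,S_n$, the sets $X(S_i)$ together contain fewer than $nqr=L$ labels. Choose a label outside all of them. At least $q$ alternatives with this label lie in every $H_{\lambda(S_i)}$, and hence in every $V(S_i)$. This proves (a), and Lemma 6 applies. ∎

By Theorem 1, none of these rules is $\mathcal W$-efficient when $q\ge2$.

### Impossibility

We next show that an anonymous, onto and strategyproof rule can reject only a vanishing fraction of the alternatives.

Consider an onto and strategyproof rule $f$ for two agents, and let $1\le j<q\le k$. Split a ballot $\sigma$ into its top $Z$, the following $q-j$ alternatives $G$, and the last $j$ alternatives $D$. Say that $y\in Z$ is *$j$-removable* by agent $i$ at $\sigma$ if
$$Z-y+g\in M_i(\sigma)\quad\text{for all }g\in G.$$
Let $p_i(j)$ be the probability of this event when $\sigma$ is uniform and $y$ is uniform in $Z$.

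**Lemma 7.** *We have $p_2(j)\ge j\kappa_2/k^2$ and $p_2(j)\ge1-\kappa_1/j$. The same holds with the agents exchanged.*

*Proof.* Choose $\sigma$ uniformly, and let $E$ be a uniform $j$-subset of $Z$. Choose $\tau$ uniformly among the ballots that list $Z'=(Z\setminus E)\cup D$, then $E$, and then $G$. This experiment is invariant under permutations of $A$. So $\tau$ is uniform and, given $\tau$, the set $D$ is a uniform $j$-subset of $Z'$.

Let $W=f(\sigma,\tau)$. Agent 2 can obtain $Z$, which avoids her suffix $G$. Hence $W\cap G=\emptyset$. For $y\in Z\setminus W$ and $g\in G$, Lemma 4(i) with $B=(Z-y+g)\cup D$ gives $Z-y+g\in M_2(\sigma)$. So every member of $Z\setminus W$ is $j$-removable by agent 2.

We have $|Z\setminus W|=|W\setminus Z|\ge|K_2(\tau)\cap D|$, and the last quantity has mean $j\kappa_2/k$. Dividing by $k$ proves the first bound.

We also have
$$|E\cap W|\le|W\setminus Z'|=|Z'\setminus W|\le k-|K_2(\tau)|.$$
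The right side has mean $k-\kappa_2\le\kappa_1$, by Lemma 5(ii). Given $\sigma$, a uniform member of $E$ is a uniform member of $Z$. It fails to be $j$-removable with probability at most $\kappa_1/j$, which proves the second bound. ∎

**Theorem 4.** *If an anonymous, onto and strategyproof rule exists for $n\ge2$ agents, then $m-k\le3k^{2/3}$. If moreover $n$ is even, then $m-k<\sqrt{8k}$.*

*Proof.* Both bounds are trivial for $q\le2$, so let $q\ge3$. The rule $f$ is not dictatorial, so Theorem 2 gives $q<k$. Let $C$ be a set of $s=\lfloor n/2\rfloor$ agents. All menus, kernels and probabilities below refer to the two-agent rule $f_C$, in which agent 1 represents $C$.

By anonymity and Lemma 1(i), a committee that $s$ agents can obtain against the ballot $\sigma$ can also be obtained by $n-s$ agents. That is, $M_1(\sigma)\subseteq M_2(\sigma)$.

For $R\in S_{k-1}(A)$ and distinct $y,g\notin R$, write $y\to_Rg$ if $R+g\in M_1(\sigma)$ for some $\sigma$ with top $R+y$. This relation is asymmetric. To see this, suppose that also $R+y\in M_1(\tau)\subseteq M_2(\tau)$ for some $\tau$ with top $R+g$. Then each agent can obtain her top at $(\tau,\sigma)$, so $f_C(\tau,\sigma)$ equals both $R+g$ and $R+y$.

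In the experiment that defines $p_1(j)$, condition on $R=Z-y$ and $H=G+y$. Then $y$ is uniform in $H$. If $y$ is $j$-removable by agent 1, then $y\to_Rg$ for all $g\in H-y$. By asymmetry, at most one member of $H$ has this property. Hence $p_1(j)\le1/(q-j+1)$. Taking $j=\lceil q/2\rceil$ in Lemma 7 gives
$$\kappa_1\le\frac{k^2}{j(q-j+1)}\le\frac{4k^2}{q(q+2)}. \tag{2}$$

*Case 1: $n$ is even.* Then $\kappa_1=\kappa_2$, so $\kappa_1\ge k/2$ by Lemma 5(ii). Now (2) gives $q(q+2)\le8k$, which implies both bounds.

*Case 2: $n$ is odd.* We claim that $\kappa_1\ge(q-2)/3$. Suppose not. Then $p_2(q-2)>2/3$ by Lemma 7.

Choose $R\in S_{k-1}(A)$ and distinct $a_1,a_2,a_3\notin R$ uniformly. Choose $\sigma_i$ uniformly among the ballots with top $R+a_i$, followed by $a_{i+1}$ and then $a_{i+2}$. Each pair $(\sigma_i,a_i)$ is distributed as in the definition of $p_2$. So, for some outcome of these choices, each $a_i$ is $(q-2)$-removable by agent 2 at $\sigma_i$. In particular,
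$$R+a_{i+1}\in M_2(\sigma_{i+2})\quad\text{for all }i.$$

By anonymity and Lemma 1(i), $f$ therefore chooses $R+a_{i+1}$ whenever at most $s$ agents report $\sigma_{i+2}$ and all others report $\sigma_{i+1}$. This contradicts Lemma 2 for groups of sizes $s$, $s$ and $1$, and the claim follows.

The claim and (2) give $q^3-4q\le12k^2$. Since $q<k$, we obtain $q^3\le16k^2$, and so $q\le3k^{2/3}$. ∎

## 8 Conclusions

For pessimistic agents, Pareto optimality and strategyproofness force a dictator exactly when at least two alternatives are rejected. Pareto optimality can be weakened to being onto if $m\ge3$ and $k\le m/2$, but not in general. For fixed $n$ and large $m$, the largest number of alternatives that an anonymous, onto and strategyproof rule can reject lies between $\lfloor m^{1/(5n^2)}\rfloor$ and $3m^{2/3}$.

We have not determined the right exponent, nor whether it depends on $n$. For rules that are only required to be non-dictatorial the gap is wider, and we do not know whether Theorem 2 extends to $k\le(1-\varepsilon)m$ for large $m$. Finally, Theorem 3 is an existence result. It remains open whether such rules can be evaluated in polynomial time when $q$ grows as a power of $m$.
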